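\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setup}[theorem]{Setup}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{\bs{x}}
\newcommand{\xh}{\hat{\bs{x}}}

\title{A few rounds of optimized sampling match every stable adaptive scheme in compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimized sampling schemes for subsampled unitary matrices fix a sampling density before the first measurement. \emph{Adaptive} schemes, which choose each measurement in light of the previous ones, can denoise better by a factor polynomial in the dimension $n$. We show that re-optimizing the density a few times captures this gain. Measurements are drawn in batches, with probabilities proportional to their current posterior variances. Suppose that some adaptive scheme reaches error $r$ with $m$ measurements and is stable to time-varying model mismatch. Then, for $3\le\lambda\le n$, a total of $O(\log(1/\varepsilon)\log n/\log\lambda)$ batches of $O(\lambda m)$ measurements reach error $2r+\varepsilon$. This holds for every prior on the unit ball, every measurement basis and every noise level. We prove that this number of batches is optimal up to a constant factor once $\lambda$ is polylogarithmically large, and that without stability polynomially many batches can be necessary. We also give a version that holds for each individual signal, with no prior distribution.
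\end{abstract}

\section{Introduction}
In compressed sensing with subsampled unitary matrices, a signal $\x_0\in\R^n$ is observed through measurements
\begin{equation}\label{eq:model}
y_t=\bs f_{\omega_t}^*\x_0+\frac{\sigma}{\sqrt n}\,g_t,\qquad t=1,\dots,m.
\end{equation}
Here $\bs f_1^*,\dots,\bs f_n^*$ are the rows of a unitary matrix $F\in\K^{n\times n}$, with $\K$ equal to $\R$ or $\mathbb C$, and the $g_t$ are independent standard Gaussians. The instrument dictates $F$; in magnetic resonance imaging (MRI) it is the Fourier transform. The user chooses the indices $\omega_t$ and may repeat them. The basic design question is how to choose them, given what is known about $\x_0$, so that the error falls as quickly as possible.

\subsection*{Optimized sampling and denoising}
The usual answer is to draw the indices independently from a density that minimizes a sample complexity bound \cite{puy,krahmer,cs4ml,berk}. Let $\x_0$ lie in a prior set $\mathcal Q$ whose differences lie in a union $\mathcal T$ of $M$ subspaces of dimension at most $\ell$. The optimized density is proportional to the squares of the \emph{local coherences} $\alpha_i:=\sup_{\bs u\in\mathcal T\cap B_2}|\bs f_i^*\bs u|$. Plan, Scott, Sheng and Yilmaz \cite{pssy} proved that this scheme denoises. In their normalization, which is equivalent to \eqref{eq:model}, the error due to noise is at most of order
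\begin{equation}\label{eq:source}
\frac{\sigma}{\sqrt m}\,\|\bs\alpha\|_2\big(\sqrt\ell+\sqrt{\log M}\big).
\end{equation}
Their guarantee is also \emph{stable}: a signal outside $\mathcal Q$ incurs an additional error proportional to the model mismatch.

\subsection*{Adaptive sampling}
A fixed density must serve the whole prior at once, so it keeps measuring rows that the data have already shown to be irrelevant. For a signal that occupies one of $n/\ell$ frequency bands, this costs every non-adaptive scheme a factor $n/\ell$ in mean squared error (Section~\ref{sec:app}). The benchmark for a sampling scheme should therefore be the best adaptive scheme. That scheme solves an $m$-step control problem, and it may need to process the data after every single measurement.

We show that stability limits what so many steps can accomplish. A stable scheme cannot depend on rows that carry little of the remaining error, because a small mismatch could overwrite them. As a consequence, with-replacement sampling from a density that is updated a polylogarithmic number of times does nearly as well as any stable scheme.

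\medskip\noindent\textbf{Contributions}
\begin{itemize}
\item In Theorem~\ref{thm:main} we show that one explicit batch scheme matches every stable adaptive scheme, up to a factor $2$ in the error and logarithmic factors in the number of measurements. These factors involve neither the coherence nor the complexity of the prior.
\item In Theorem~\ref{thm:lower} we prove a matching lower bound on the number of batches. It applies to all batch schemes and all decoders.
\item In Theorem~\ref{thm:pointwise} we remove the prior distribution. A stable adaptive scheme can be replaced by a scheme with few batches that is comparably accurate at every signal, inside or outside the prior set.
\end{itemize}

\noindent\textbf{Notation}

We write $[n]=\{1,\dots,n\}$, $B_2$ for the Euclidean unit ball of $\R^n$, and $\Delta^{n-1}$ for the set of probability vectors. We assume $n\ge2$. For $I\subseteq[n]$, the vector $\bs u|_I$ is $\bs u$ with its entries outside $I$ set to zero, and $\bs q(I):=\sum_{i\in I}q_i$. For a random vector, $\|\bs u\|_{L^2}:=(\E\|\bs u\|_2^2)^{1/2}$. A complex standard Gaussian has independent $\mathcal N(0,1)$ real and imaginary parts. The relation $a\lesssim b$ hides an absolute constant.

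\section{Main result}
We first describe the schemes that we compete against.

\begin{setup}\label{setup}
\textbf{Prior and true signal.} The signal $\x_0\in\R^n$ is random, with an arbitrary known distribution (the \emph{prior}) satisfying $R_0:=\|\x_0-\E\x_0\|_{L^2}<\infty$.

\textbf{Measurement acquisition.} Fix a unitary $F\in\K^{n\times n}$ and $\sigma\ge0$. At step $t$, a \emph{scheme} computes a vector $\bs p^{(t)}\in\Delta^{n-1}$ from $(\omega_1,y_1,\dots,\omega_{t-1},y_{t-1})$. It draws $\omega_t$ from $\bs p^{(t)}$ and receives $y_t$ as in \eqref{eq:model}. Every randomized rule can be written this way, with $\bs p^{(t)}$ the conditional law of the next index. A scheme \emph{uses $K$ batches} if its measurements split into $K$ consecutive groups, the indices of each group being chosen before any value in that group is seen.

\textbf{Signal reconstruction.} The scheme outputs a measurable function $\xh$ of its indices and measurements. Its \emph{error} is $\|\xh-\x_0\|_{L^2}$.
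\end{setup}

Since acquisition now unfolds in time, we allow the model mismatch to do so as well.

\begin{definition}[Stable scheme]\label{def:stable}
Under a \emph{drift} $\bs z^{(1)},\dots,\bs z^{(m)}\in\K^n$, the scheme receives
\[
y_t=\bs f_{\omega_t}^*\x_0+z^{(t)}_{\omega_t}+\frac{\sigma}{\sqrt n}\,g_t .
\]
The vector $\bs z^{(t)}$ may be random, but is fixed before $\omega_t$ and $g_t$ are drawn. That is, there are increasing $\sigma$-fields $\mathcal H_t$ such that $\x_0$, $\bs z^{(t)}$ and the first $t-1$ steps are $\mathcal H_t$-measurable, while given $\mathcal H_t$ the index $\omega_t$ has law $\bs p^{(t)}$ and $g_t$ is an independent standard Gaussian. Put $\bar z_i:=\max_t|z^{(t)}_i|$.

For $r\ge0$ and $\kappa\ge1$, a scheme with $m$ measurements is \emph{$(m,r,\kappa)$-stable} if under every drift
\begin{equation}\label{eq:stable}
\|\xh-\x_0\|_{L^2}\le r+\kappa\|\bar{\bs z}\|_{L^2}.
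\end{equation}
It is $(m,r,\kappa)$-stable \emph{at $\x$} if this holds for the prior concentrated at $\x$.
\end{definition}

For a constant drift $\bs z^{(t)}=F\x^\perp$, inequality \eqref{eq:stable} is the familiar bound by a noise term plus a multiple of $\|\x^\perp\|_2$. Variable density sampling with the preconditioned least squares decoder of \cite{pssy} is stable with $\kappa=3$; see Proposition~\ref{prop:ls}.

\begin{definition}[Re-optimized sampling]\label{def:rule}
Fix a batch size $s\in\mathbb N$. Let $\mathcal F_k$ be generated by the indices and values of the first $k$ batches, and put
\[
\xh_k:=\E[\x_0\mid\mathcal F_k],\qquad
v^{(k)}_i:=\E\big[\,|\bs f_i^*(\x_0-\xh_k)|^2\mid\mathcal F_k\big],\qquad
\bs q^{(k)}:=\frac{\bs v^{(k)}}{\|\bs v^{(k)}\|_1}.
\]
Batch $k+1$ consists of $s$ indices drawn with replacement from $\bs q^{(k)}$. If $\bs v^{(k)}=0$, we take $\bs q^{(k)}$ uniform.
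\end{definition}

Note that $2v_i^{(k)}$ is the mean of $|\bs f_i^*(\x-\x')|^2$ over two independent posterior samples. Thus $\bs q^{(k)}$ is an analogue of the optimized density, in which the supremum over differences in the prior set becomes an average over the differences that remain plausible.

\begin{theorem}[Re-optimized sampling matches every stable scheme]\label{thm:main}
Under Setup~\ref{setup}, suppose that an $(m,r,\kappa)$-stable scheme exists. Let $\lambda\ge3$ and $J\in\mathbb N$, and let
\[
s\ge144\,\kappa^2\lambda m,\qquad K\ge J\left\lceil\frac{16\kappa^2\log n}{\log\lambda}\right\rceil .
\]
Then after $K$ batches of size $s$, re-optimized sampling satisfies
\[
\|\xh_K-\x_0\|_{L^2}\le 2r+2^{-J}R_0 .
\]
\end{theorem}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:sim} and~\ref{lem:entropy}; the proof is in Section~\ref{sec:proofmain}.

\begin{remark}
With $\lambda=3$ and $r>0$, the error is at most $3r$ after
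\[
O\big(\kappa^4\,m\,\log n\,\log(2+R_0/r)\big)
\]
measurements. The sampling rule has no parameter other than $s$, and it need not be told anything about the competing scheme. The proof uses only that the noise is i.i.d.\ and that $\sum_i|\bs f_i^*\bs u|^2=\|\bs u\|_2^2$. It therefore applies unchanged to non-Gaussian noise, and to blocks of rows such as lines of $k$-space.
\end{remark}

The number of batches in Theorem~\ref{thm:main} is a product of two logarithms. Both are needed, and so is the product.

\begin{theorem}[The number of batches is optimal]\label{thm:lower}
There is an absolute constant $C$ for which the following holds. Let $d,J\in\mathbb N$, let $\lambda\ge C(d+J)^4$ be a power of two, and let $F$ be a real orthogonal matrix of size $n=J\lambda^{12d+16}$. Then there are $m\in\mathbb N$, $\sigma_0>0$ and a finitely supported prior on $B_2$ such that, for $0\le\sigma\le\sigma_0$:
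\begin{enumerate}
\item[(i)] some scheme is $(m,e^{-\lambda},53)$-stable;
\item[(ii)] every scheme that uses at most $dJ$ batches and at most $\lambda m$ measurements in total has error at least $2^{-J-1}$.
\end{enumerate}
\end{theorem}

Here $d$ is of order $\log n/\log\lambda$. Apply Theorem~\ref{thm:main} with $\sqrt\lambda$ and $J+2$ in place of $\lambda$ and $J$. It gives error below $2^{-J-1}$ from $O(dJ)$ batches and, when $C$ is large, at most $\lambda m$ measurements. The two bounds on the number of batches thus agree up to an absolute constant. The same construction shows that the stability hypothesis cannot be dropped (Remark~\ref{rem:unstable}).

\section{Simulating adaptive schemes with few batches}
Write $R_k:=\|\xh_k-\x_0\|_{L^2}$, which is non-increasing in $k$. In the next two lemmas we fix $k$ and abbreviate
\[
\bs h:=F(\x_0-\xh_k),\qquad \bs q:=\bs q^{(k)}.
\]

The idea is to replay the adaptive scheme on batch $k+1$. When the scheme requests a row, we hand it a measurement of that row from the batch. When it has requested a row more heavily than the batch can supply, we answer using $\xh_k$ in place of $\x_0$. To the scheme, this substitution is a drift.

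\begin{lemma}[Replaying a stable scheme on one batch]\label{lem:sim}
Suppose that an $(m,r,\kappa)$-stable scheme exists. Then there is a random set $I\subseteq[n]$, determined by $\mathcal F_{k+1}$ and by randomness independent of $(\x_0,\mathcal F_{k+1})$, such that
\begin{align}
\E\big[\|\bs h\|_2^2\,\bs q(I)\big]&\le\frac{2m}{s}R_k^2,\label{eq:small}\\
R_{k+1}&\le r+\kappa\Big(\E\big\|\bs h|_I\big\|_2^2+\frac4sR_k^2\Big)^{1/2}+\frac{2}{\sqrt s}R_k.\label{eq:replay}
\end{align}
\end{lemma}

The set $I$ consists of the overdrawn rows. If it were known before the batch, then \eqref{eq:small} would bound $\E\|\bs h|_I\|_2^2$ and the error would contract. But an adaptive scheme chooses $I$ after looking at the data, and a good one heads for the rows where $\bs h$ is large. In that case the batch may not have reduced the error, but it has revealed where the error lies. We measure this second kind of progress by an entropy. For $\bs v\in[0,\infty)^n$ let
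\begin{equation}\label{eq:psi}
\Psi(\bs v):=\sum_{i}v_i\log\frac{\|\bs v\|_1}{v_i}=\min_{\bs p\in\Delta^{n-1}}\sum_iv_i\log\frac1{p_i},
\end{equation}
where terms with $v_i=0$ are omitted, and put $\Psi_k:=\E\Psi(\bs v^{(k)})$. Taking $\bs p$ uniform shows that
\begin{equation}\label{eq:psibound}
0\le\Psi_k\le R_k^2\log n .
\end{equation}
This is the entropy of a distribution on the $n$ rows, and not of the posterior itself. For that reason the complexity of the prior never enters.

\begin{lemma}[Locating the error lowers the entropy]\label{lem:entropy}
Let $I\subseteq[n]$ be determined by $\mathcal F_{k+1}$ and by randomness independent of $(\x_0,\mathcal F_{k+1})$. Then for every $\lambda>1$,
\[
\log\lambda\cdot\E\big\|\bs h|_I\big\|_2^2\le\Psi_k-\Psi_{k+1}+(\lambda-1)\,\E\big[\|\bs h\|_2^2\,\bs q(I)\big].
\]
In particular, $\Psi_{k+1}\le\Psi_k$.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:proofmain}.

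\subsection{Guarantees for every signal}
Because Theorem~\ref{thm:main} holds for all priors, a minimax argument turns it into a statement about prior \emph{sets}. The resulting scheme keeps the signal-dependent accuracy of the adaptive one, together with its tolerance to a fixed mismatch.

\begin{theorem}[Few batches suffice at every signal]\label{thm:pointwise}
Let $\sigma>0$ and let $\mathcal Q\subseteq B_2$ be non-empty. Suppose that one scheme is $(m,r(\x),\kappa)$-stable at each $\x\in\mathcal Q$, and let $s,K,J$ be as in Theorem~\ref{thm:main}. Then there is a randomized scheme, consisting of $K$ with-replacement batches of size $s$, such that for every fixed $\x_0\in B_2$,
\[
\|\xh-\x_0\|_{L^2}\le3\inf_{\x\in\mathcal Q}\Big(r(\x)+(\kappa+1)\|\x_0-\x\|_2\Big)+2^{1-J}.
\]
\end{theorem}

The scheme is a mixture of re-optimized sampling schemes. Unlike the scheme of Theorem~\ref{thm:main}, it is not given explicitly.

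\subsection{Applications}\label{sec:app}
Every stable scheme yields a guarantee for re-optimized sampling. We give two examples.

\medskip\noindent\textbf{Unions of subspaces}

\begin{proposition}[Two stable schemes]\label{prop:ls}
Let $\mathcal Q\subseteq B_2$ be compact, with $\mathcal Q-\mathcal Q$ contained in a union $\mathcal T$ of $M$ subspaces of dimension at most $\ell$. Let $\bs\alpha$ be the local coherences with respect to $\mathcal T$, let $0<\delta<1/2$, and suppose that $m\gtrsim\|\bs\alpha\|_2^2\log(\ell M/\delta)$.
\begin{enumerate}
\item[(a)] Preconditioned least squares with the density $p_i=\alpha_i^2/(2\|\bs\alpha\|_2^2)+1/(2n)$ is $(m,r,3)$-stable at every $\x\in\mathcal Q$, with
\[
r\lesssim\frac{\sigma}{\sqrt m}\sqrt{\ell+\log M}+\sqrt\delta .
\]
\item[(b)] Suppose also that $\mathcal Q$ splits into pieces at mutual distance at least $\theta$, each contained in one of the $M$ subspaces, and that $m\gtrsim\sigma^2\theta^{-2}(\ell+\log(M/\delta))$. Then an adaptive scheme is $(2m,r(\x),14)$-stable at every $\x\in\mathcal Q$, with
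\[
r(\x)\lesssim\frac{\sigma}{\sqrt m}\,\frac{\|\bs\alpha^{\mathcal U}\|_1}{\sqrt n}+\sqrt\delta .
\]
Here $\bs\alpha^{\mathcal U}$ is the vector of local coherences with respect to the subspace $\mathcal U$ assigned to the piece containing $\x$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app}. Up to logarithmic factors, re-optimized sampling attains both rates, averaged over the prior, without computing a local coherence. In particular it does not pay the factor $\|\bs\alpha\|_2$ in \eqref{eq:source}.

The rate in (b) can be out of reach for every fixed design. Let $F$ be real, and split its rows into $n/\ell$ bands of size $\ell$. Let $F\x_0$ be supported on a uniformly random band, with independent entries uniform on $[\frac12\ell^{-1/2},\ell^{-1/2}]$. For large $m$, part (b) gives squared error $O(\sigma^2\ell^2/(nm))$. A non-adaptive design measures at least half of the rows at most $2m/n$ times each. Even if the band is revealed, each such row in the band contributes $\gtrsim\min(1/\ell,\sigma^2/m)$ to the squared error. The squared error is therefore $\gtrsim\min(1,\sigma^2\ell/m)$, which for large $m$ is worse by a factor of order $n/\ell$.

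\medskip\noindent\textbf{Generative priors}

Theorem~\ref{thm:main} needs no subspace structure. It applies to the output distribution of a network with any activation function, and to diffusion models. It does assume access to posterior means and variances, and we make no claim about the cost of computing them.

\section{Adaptive sampling in the literature}
The denoising theory of \cite{pssy} has been extended to Bernoulli selectors \cite{psy}, and coherence-based recovery guarantees have been proved for general prior distributions \cite{dps}. These results bound the error of a particular non-adaptive design. The authors of \cite{dps} also propose recomputing the density from an ensemble of posterior samples, and they evaluate this variant empirically.

Sampling according to posterior uncertainty is not a new idea. Structural query-by-committee \cite{tosh} selects queries in proportion to their posterior variance. For a Gaussian prior without noise, the same rule is randomly pivoted Cholesky \cite{rpc}. Related methods are used with diffusion priors \cite{elata}. Our error bound has the same form as the bound for residual-norm sampling in rounds in low-rank approximation \cite{drvw}. To our knowledge, what is new here is the comparison with all stable adaptive schemes, for arbitrary priors, together with the optimal number of rounds.

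The value of adaptivity has mostly been studied for sparse signals. Its limits are examined in \cite{acd}, and in \cite{dmnw} for constrained measurement ensembles. Schemes with few rounds appear in \cite{hcn,ipw}, and lower bounds for a limited number of rounds in \cite{kp}. For a general prior supported on $H$ hypotheses, greedy methods with noiseless queries are near-optimal up to factors that grow at least like $\log H$ \cite{gk}, and $K$ rounds achieve a factor of roughly $H^{1/K}\log H$ \cite{ggn}. Those results do not assume stability. However, for a discretized union of subspaces $\log H$ is at least of order $\ell+\log M$, which may be a power of $n$. Under stability, Theorem~\ref{thm:main} replaces the number of hypotheses by the number of rows.

Our proofs borrow several devices. Answering heavily queried positions with a default value, and appealing to robustness, goes back to the work of Katz and Trevisan on locally decodable codes \cite{kt}. Robust local algorithms are converted to sample-based ones in \cite{dgl}, with a number of samples polynomial in $n$. Coupling different sampling laws through a shared Poisson process is standard; see, for example, \cite{li}. The lower bound combines pointer chasing \cite{nw} with threshold secret sharing \cite{shamir}.

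\section{Proofs}
\subsection{Recovery with re-optimized sampling}\label{sec:proofmain}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
We construct batch $k+1$ and a run of the stable scheme on a common probability space.

\emph{Tapes.} For each $i\in[n]$ take a \emph{tape}: a unit-rate Poisson process on $(0,\infty)$ whose points carry independent standard Gaussian marks. The tapes are independent of one another and of $(\x_0,\mathcal F_k)$. Each tape has a head, initially at $0$. A \emph{race with speeds} $\bs p\in\Delta^{n-1}$ moves head $i$ at speed $p_i$, for all $i$ at once, until some head meets a new point.

The distances to the next points are independent $\mathrm{Exp}(1)$ variables. Hence the duration of the race is $\mathrm{Exp}(1)$, the winning tape has law $\bs p$, and the duration, the winner and the mark are independent. By lack of memory, the parts of the tapes beyond the heads are again independent tapes, independent of everything seen so far. These statements therefore hold for each race in a sequence, conditionally on the past, even if the speeds depend on the past.

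\emph{The batch.} Run $s$ races with speeds $\bs q$. When tape $i$ wins with mark $g$, record the index $i$ and the value $\bs f_i^*\x_0+\sigma g/\sqrt n$. This realizes batch $k+1$. Let $\Gamma$ be the total duration and let $G:=\{\Gamma>s/2\}$. The event $G$ is independent of $(\x_0,\mathcal F_k)$. Since $\Gamma$ has mean and variance $s$, Chebyshev's inequality gives
\begin{equation}\label{eq:bad}
\E\big[\mathbf 1_{G^c}\|\bs h\|_2^2\big]\le\frac4sR_k^2 .
\end{equation}
On $G$, the batch contains the value of every point of tape $i$ in $(0,sq_i/2]$, for each $i$.

\emph{The replay.} Return the heads to $0$, and let $g'_1,\dots,g'_m$ be fresh standard Gaussians. Run the stable scheme on the same tapes, realizing step $t$ by a race with speeds $\bs p^{(t)}$. Let $E_t$, $\omega_t$ and $g_t$ be the duration, winner and mark of that race. After it the heads stand at $\bs\tau^{(t)}:=\sum_{u\le t}E_u\bs p^{(u)}$. Put
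\[
I_t:=\{i:\tau_i^{(t)}>sq_i/2\},
\]
and give the scheme the answer
\[
y_t:=\begin{cases}
\bs f_{\omega_t}^*\x_0+\sigma g_t/\sqrt n,&\omega_t\notin I_t,\\[2pt]
\bs f_{\omega_t}^*\xh_k+\sigma g'_t/\sqrt n,&\omega_t\in I_t.
\end{cases}
\]
Let $\tilde\x$ be its output.

This is a run under the drift $\bs z^{(t)}=-\bs h|_{I_t}$. Indeed, let $\mathcal H_t$ be generated by $\x_0$, $\mathcal F_k$, the first $t-1$ steps of the replay, and the duration $E_t$. Then $\bs z^{(t)}$ is $\mathcal H_t$-measurable. The winner and mark of a race are independent of its duration. So given $\mathcal H_t$, the index $\omega_t$ has law $\bs p^{(t)}$, and the noise variable used in $y_t$ is an independent standard Gaussian. The sets $I_t$ increase with $t$, so \eqref{eq:stable} yields
\begin{equation}\label{eq:usestable}
\|\tilde\x-\x_0\|_{L^2}\le r+\kappa\big\|\bs h|_{I_m}\big\|_{L^2}.
\end{equation}

\emph{The replay is computable from the batch.} Let $\mathcal G$ be generated by $\mathcal F_{k+1}$ together with the durations of the $s$ batch races, the parts of the tapes left beyond the heads after those races, and $g'_1,\dots,g'_m$. These additional variables are independent of $(\x_0,\mathcal F_{k+1})$, so $\E[\x_0\mid\mathcal G]=\xh_{k+1}$.

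The event $G$ and the positions of all points on all tapes are $\mathcal G$-measurable. If $\omega_t\notin I_t$, the point met at step $t$ lies in $(0,sq_{\omega_t}/2]$, so on $G$ its value $y_t$ is part of the batch. If $\omega_t\in I_t$, then $y_t$ is computed from $\xh_k$ and $g'_t$. By induction on $t$, the entire replay is determined by $\mathcal G$ on the event $G$.

Define $I:=I_m$ on $G$ and $I:=\emptyset$ otherwise. Then $I$ is $\mathcal G$-measurable, and
\[
\bs q(I)\le\frac2s\sum_i\tau_i^{(m)}=\frac2s\sum_{t\le m}E_t .
\]
The last sum has mean $m$ and is independent of $\bs h$, which proves \eqref{eq:small}.

The estimator $\mathbf 1_G\tilde\x+\mathbf 1_{G^c}\xh_k$ is $\mathcal G$-measurable, so its error is at least $R_{k+1}$. By \eqref{eq:bad},
\[
R_{k+1}\le\|\tilde\x-\x_0\|_{L^2}+\frac2{\sqrt s}R_k
\qquad\text{and}\qquad
\E\big\|\bs h|_{I_m}\big\|_2^2\le\E\big\|\bs h|_{I}\big\|_2^2+\frac4sR_k^2 .
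\]
Combining these with \eqref{eq:usestable} proves \eqref{eq:replay}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $\mathcal G$ be generated by $\mathcal F_{k+1}$ and the independent randomness, and put $u_i:=\E[|h_i|^2\mid\mathcal G]$. The conditional variance of $h_i$ given $\mathcal G$ is $v_i^{(k+1)}$, so $v_i^{(k+1)}\le u_i$. Also $\E[u_i\mid\mathcal F_k]=v_i^{(k)}$. In particular $u_i=0$ almost surely when $q_i=0$, and we omit such indices. Consider the probability vector
\[
p_i:=\frac{q_i\,\lambda^{\mathbf 1\{i\in I\}}}{1+(\lambda-1)\bs q(I)} .
\]
By \eqref{eq:psi} and $\log(1+a)\le a$,
\[
\Psi(\bs v^{(k+1)})\le\sum_iu_i\log\frac1{p_i}
\le\sum_iu_i\log\frac1{q_i}-\log\lambda\sum_{i\in I}u_i+(\lambda-1)\|\bs u\|_1\,\bs q(I).
\]
Take expectations. Since $\bs q$ is $\mathcal F_k$-measurable, the first sum on the right has mean $\Psi_k$. Since $I$ and $\bs q$ are $\mathcal G$-measurable, $u_i$ may be replaced by $|h_i|^2$ in the other two terms. This proves the inequality. The last claim is the case $I=\emptyset$.
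\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the set $I$ of Lemma~\ref{lem:sim}. By Lemma~\ref{lem:entropy}, \eqref{eq:small} and $\log\lambda\ge1$,
\[
\E\big\|\bs h|_I\big\|_2^2+\frac4sR_k^2
\le\frac{\Psi_k-\Psi_{k+1}}{\log\lambda}+\frac{2(\lambda-1)m+4}{s}R_k^2
\le\frac{\Psi_k-\Psi_{k+1}}{\log\lambda}+\frac{3\lambda m}{s}R_k^2 .
\]
Since $\kappa\ge1$ and $\lambda m\ge3$, we have $\kappa\sqrt{3\lambda m}+2\le3\kappa\sqrt{\lambda m}\le\sqrt s/4$. Thus \eqref{eq:replay} gives, for every $k$,
\begin{equation}\label{eq:step}
R_{k+1}\le r+\kappa\sqrt{\frac{\Psi_k-\Psi_{k+1}}{\log\lambda}}+\frac14R_k .
\end{equation}

Let $K_0:=\lceil16\kappa^2\log n/\log\lambda\rceil$ and fix $k$. By \eqref{eq:psibound}, some $l\in\{k,\dots,k+K_0-1\}$ satisfies $\Psi_l-\Psi_{l+1}\le R_k^2\log n/K_0$. Applying \eqref{eq:step} at $l$ and using that the errors are non-increasing,
\[
R_{k+K_0}\le R_{l+1}\le r+\frac14R_k+\frac14R_l\le r+\frac12R_k .
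\]
Iterating $J$ times gives $R_K\le R_{JK_0}\le2r+2^{-J}R_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
Let $\phi(\x_0)$ denote the infimum in the statement. It is a Lipschitz function of $\x_0$. A run on $\x_0$ with drift $\bs z^{(t)}$ is also a run on $\x\in\mathcal Q$ with drift $\bs z^{(t)}+F(\x_0-\x)$. By the triangle inequality, the given scheme is therefore $(m,\phi(\x_0),\kappa)$-stable at every $\x_0$.

Let $\mathcal X\subseteq B_2$ be finite and let $\pi$ be a prior on $\mathcal X$. Conditioning on $\x_0$ and using Minkowski's inequality, the scheme is $(m,(\E_\pi\phi^2)^{1/2},\kappa)$-stable for $\pi$. By Theorem~\ref{thm:main}, re-optimized sampling designed for $\pi$ has squared error at most
\begin{equation}\label{eq:bayes}
8\,\E_\pi\phi^2+2\cdot4^{-J}.
\end{equation}
Since $\sigma>0$, this scheme is defined for all possible measurements. Its output lies in $B_2$.

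Consider all finite mixtures of these schemes. Their risk vectors $(\E_{\x}\|\xh-\x\|_2^2)_{\x\in\mathcal X}$ form a convex set. Suppose it were disjoint from the open convex set of vectors that are entrywise smaller than $8\phi^2+3\cdot4^{-J}$. A separating hyperplane would then have a non-negative normal, which after normalization is a prior contradicting \eqref{eq:bayes}. So some mixture has risk below $8\phi^2+3\cdot4^{-J}$ on $\mathcal X$.

For any scheme with $Ks$ measurements, the laws of the data under $\x$ and $\x'$ have relative entropy at most $Ksn\|\x-\x'\|_2^2/(2\sigma^2)$. By Pinsker's inequality, the risks of all our mixtures are Lipschitz on $B_2$, with a constant independent of $\mathcal X$. Taking $\mathcal X$ to be a fine enough net, we obtain risk at most $8\phi^2+4\cdot4^{-J}$ on all of $B_2$. Taking square roots completes the proof.
\end{proof}

\subsection{The lower bound}
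The signal has $J$ layers of decreasing energy. Each layer has a sparse support that can only be narrowed down in $d$ successive stages. Once the support is known, the signs on it reveal where the next layer is stored.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
L:=\lambda^4,\qquad N:=L^{d+2},\qquad m_0:=\lambda L^{d+1},\qquad m:=J(d+1)m_0 .
\]
If $C$ is large enough, then
\begin{equation}\label{eq:params}
4J(d+1)\le\lambda,\qquad 64\log_2N\,\log_2L\le\lambda,\qquad \lambda m\le\lambda^3L^{d+1}=N/\lambda .
\end{equation}

\emph{Codes.} For each $k\in[d+1]$ there is a binary linear code $\mathcal C_k$ of length $N+\log_2N$ and dimension $2L^k\log_2N$ with two properties:
\begin{enumerate}
\item[(A)] any $L^k$ bits of a uniformly random codeword are independent and uniform;
\item[(B)] distinct codewords differ in at least $N/4$ of the first $N$ bits.
\end{enumerate}
To see this, take a uniformly random generator matrix. The probability that some non-empty set of at most $L^k$ columns sums to zero is at most $(2N)^{L^k}N^{-2L^k}<1/2$. By \eqref{eq:params} the matrix has at most $N/16$ rows. So by Hoeffding's inequality, the probability that some nonzero message has weight below $N/4$ on the first $N$ bits is at most $2^{N/16}e^{-N/8}<1/2$.

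\emph{The prior.} Identify $[L]$ and $[N]$ with bit strings. For each $j\in[J]$, make the following independent random choices.
\begin{itemize}
\item For $k\in[d]$, draw $\log_2L$ uniform words of $\mathcal C_k$. Their $u$-th bits form $\varphi_{j,k}(u)\in[L]$, for $u\in[N]$.
\item Draw a uniform word $\gamma_j$ of $\mathcal C_{d+1}$. Its last $\log_2N$ bits form an \emph{address} $w_{j+1}\in[N]$.
\end{itemize}
Let $w_1:=1$. Index the rows of $F$ by $(j,w,u,\bs c)\in[J]\times[N]\times[N]\times[L]^d$, a set of size $n$, and call $j$ the \emph{layer} of the row. With $a_j:=2^{-j}/\sqrt N$, define
\[
(F\x_0)_{(j,w,u,\bs c)}:=\begin{cases}
(-1)^{\gamma_j(u)}a_j,& w=w_j\text{ and }c_k=\varphi_{j,k}(u)\text{ for all }k\in[d],\\
0,&\text{otherwise.}
\end{cases}
\]
Layer $j$ has one nonzero entry for each $u$, and squared norm $4^{-j}$. Thus $\|\x_0\|_2^2\le1/3$.

\emph{Proof of (i).} The scheme treats the layers in order. In layer $j$ it guesses $\varphi_{j,1},\dots,\varphi_{j,d},\gamma_j$, in stages $k=1,\dots,d+1$. At stage $k$ it draws $m_0$ rows uniformly with replacement from
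\[
\{(j,w_j,u,\bs c):c_l=\varphi_{j,l}(u)\text{ for all }l<k\},
\]
computed from its earlier guesses. It rounds each measurement to the nearest of $0,\pm a_j$. A nonzero result at $(j,w_j,u,\bs c)$ is a vote for the statement $\varphi_{j,k}(u)=c_k$ if $k\le d$, and for the observed value of $\gamma_j(u)$ if $k=d+1$. The scheme selects a candidate that agrees with the most votes. Finally, it outputs the signal defined by its guesses.

Condition on $\x_0$, and fix a stage $(j,k)$ and a wrong candidate. Let $\xi_t\in\{-1,0,1\}$ be the contribution of step $t$ to the votes for the truth minus the votes for this candidate. The sampled set has $N/\rho$ rows, where $\rho:=L^{k-d-1}$. Consider the $\mathcal H_t$-measurable event that the earlier guesses are correct and $\|\bs z^{(t)}\|_2^2\le4^{-j}/512$.

On this event at most $N/32$ rows of layer $j$ have $|z^{(t)}_i|>a_j/4$. Every other row is rounded correctly unless the noise reaches $a_j/4$, which has probability at most some $\eta$ that tends to $0$ with $\sigma_0$. A correctly rounded row never gives $\xi_t=-1$. By (B), at least $N/4$ rows give $\xi_t=1$ when rounded correctly. Hence
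\[
\Prob(\xi_t=1\mid\mathcal H_t)\ge\frac{7\rho}{32}-\eta,\qquad
\Prob(\xi_t=-1\mid\mathcal H_t)\le\frac{\rho}{32}+\eta .
\]
Since $7(1-e^{-1})-(e-1)>2$, for small enough $\sigma_0$ we get $\E[e^{-\xi_t}\mid\mathcal H_t]\le e^{-\rho/16}$ on this event.

The wrong candidate can be selected only if $\sum_t\xi_t\le0$. By \eqref{eq:params}, there are at most $\exp(2L^k\log_2N\log_2L)\le e^{\lambda L^k/32}$ candidates. Multiplying the conditional bounds over the $m_0$ steps, and using $m_0\rho=\lambda L^k$, gives
\[
\Prob\Big(\text{the first wrong guess is at }(j,k)\text{ and }\|\bar{\bs z}\|_2^2\le\frac{4^{-j}}{512}\Big)
\le e^{\lambda L^k/32}\,e^{-\lambda L^k/16}\le e^{-\lambda L/32}.
\]
If the first wrong guess is in layer $j$, the squared error is at most $\sum_{j'\ge j}4\cdot4^{-j'}\le\frac{16}3\,4^{-j}$. Outside the $J(d+1)$ events just bounded, it is therefore at most $\frac{16}{3}\cdot512\,\|\bar{\bs z}\|_2^2\le53^2\|\bar{\bs z}\|_2^2$. Those events contribute at most $\frac43\lambda e^{-\lambda L/32}\le e^{-2\lambda}$ to its mean. This proves (i).

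\emph{Proof of (ii).} A scheme can add noise by itself, so we may take $\sigma=0$. We may then assume that it is deterministic, never repeats a row, and has exactly $dJ$ batches, some possibly empty. We extend it to all sequences of answers, keeping the bound $\lambda m$ on the number of queries. Divide its batches into $J$ \emph{phases} of $d$ batches each.

We analyze a modified experiment. During phase $j$, queries to layers above $j$ are answered with $0$, and all other queries are answered truthfully. A \emph{hit} is a nonzero answer from layer $j$ during phase $j$. If the $k$-th batch of a phase would produce at least $8\lambda^3L^k$ hits, the experiment is \emph{aborted} before that batch is answered.

We first show that an abort is unlikely. Fix a phase $j$ and condition on the random choices for the layers below $j$. This fixes $w_j$ and all earlier phases. The rows in batch $k$ are then determined by the signs of the earlier hits of this phase and their positions in the list of queries. There are at most $16\lambda^3L^{k-1}$ such hits. By \eqref{eq:params}, $\log(2\lambda m+1)\le\log N\le\lambda/32$, so the number of possible sets of rows is at most
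\[
(2\lambda m+1)^{16\lambda^3L^{k-1}}\le e^{L^k/2}.
\]

Fix one such set $\Omega$. Let $X_u$ indicate that $\Omega$ contains a row $(j,w_j,u,\bs c)$ with $c_l=\varphi_{j,l}(u)$ for all $l\ge k$. The number of hits in $\Omega$ is at most $X:=\sum_uX_u$. Write $b:=L^k$. By (A), any $b$ of the $X_u$ are independent, and $\E X\le\lambda m\,L^{-(d-k+1)}\le\lambda^3b$. Therefore
\[
\Prob(X\ge8\lambda^3b)\le\frac{\E\binom Xb}{\binom{8\lambda^3b}{b}}
\le\frac{(\lambda^3b)^b/b!}{(8\lambda^3)^b}\le\Big(\frac e8\Big)^b\le e^{-L^k}.
\]
By a union bound over $\Omega$, $k$ and $j$, the probability of an abort is at most $dJe^{-L/2}\le1/4$.

Next we show that the later addresses stay hidden. Condition on all the functions $\varphi$ and on $\gamma_1,\dots,\gamma_{j-1}$. Up to the end of phase $j$, the experiment adaptively reads at most $16\lambda^3L^d\le L^{d+1}/2$ of the first $N$ bits of $\gamma_j$, and it depends on nothing else. By (A), any $L^{d+1}/2$ unread bits of $\gamma_j$ are uniform given the answers. Hence $w_{j+1}$ is still uniform, and so are all later addresses. A query to a layer $j'>j$ made during phase $j$ thus has the address $w_{j'}$ with probability $1/N$. The probability that this happens in any phase is at most $J\lambda m/N\le1/4$.

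Let $\mathcal E$ be the event that there is no abort and no such query. Then $\Prob(\mathcal E)\ge1/2$. On $\mathcal E$ all answers are truthful, so the modified and true experiments have the same output. Now condition on all the functions $\varphi$, on $\gamma_1,\dots,\gamma_{J-1}$, and on the answers in the modified experiment. This determines $\mathcal E$, the output on $\mathcal E$, and the support of layer $J$. At least $N/2$ of the signs in that layer are unread, and each of them is conditionally uniform. It follows that
\[
\E\|\xh-\x_0\|_2^2\ge\Prob(\mathcal E)\,\frac N2\,a_J^2\ge4^{-J-1}.\qedhere
\]
\end{proof}

\begin{remark}[Stability cannot be dropped]\label{rem:unstable}
Take $d=1$ and $J$ of order $\lambda^{1/4}$, and raise the last amplitude to $a_J=1/(2\sqrt N)$. In the absence of drift, the scheme of part (i) still has error at most $e^{-\lambda}$. The proof of part (ii) now gives the lower bound $1/4$. So for an absolute constant $c>0$, a scheme with $n^c$ batches and $n^cm$ measurements cannot bring the error below $1/4$, although $m$ adaptive measurements recover the signal almost exactly.
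\end{remark}

\section{Conclusion}
We have shown that optimized sampling, recomputed from the posterior a polylogarithmic number of times, is nearly as efficient as any stable adaptive scheme. We have also determined how many recomputations this takes in the worst case. Two questions remain. First, our lower bound concerns the number of batches, and we do not know whether the logarithmic overhead in the number of measurements can be removed by updating the density after every measurement. Second, our competitors must tolerate a mismatch that changes during the acquisition. It would be useful to know for which priors tolerance to a fixed mismatch is enough.

\appendix
\section{Stability of preconditioned least squares}\label{app}
Draw $m$ indices with replacement from $\bs p$, and let $A$ have rows $\bs f_{\omega_t}^*/\sqrt{mp_{\omega_t}}$. We use the following restricted isometry result \cite[Lemma 3.6]{pssy}, in which rows with $\alpha_i=0$ are disregarded. If $m\gtrsim\max_i(\alpha_i^2/p_i)\log(\ell M/\delta)$, then with probability at least $1-\delta$,
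\begin{equation}\label{eq:rip}
\|A\bs u\|_2\ge\tfrac23\|\bs u\|_2\qquad\text{for all }\bs u\in\mathcal T .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Divide $y_t$ by $\sqrt{mp_{\omega_t}}$. The data become $A\x+\bs\eta+\bs\zeta$, where
\[
\eta_t=\frac{\sigma g_t}{\sqrt{nmp_{\omega_t}}},\qquad\zeta_t=\frac{z^{(t)}_{\omega_t}}{\sqrt{mp_{\omega_t}}}.
\]
Because $\bs p$ is fixed, the pairs $(\omega_t,g_t)$ are i.i.d.\ under every drift. Conditioning on $\mathcal H_t$ gives
\begin{equation}\label{eq:zeta}
\E\|\bs\zeta\|_2^2\le\frac1m\sum_{t\le m}\E\|\bs z^{(t)}\|_2^2\le\E\|\bar{\bs z}\|_2^2 .
\end{equation}
We regard $\K^m$ as a real inner product space.

(a) Let $\xh$ be a least squares fit to these data over $\mathcal Q$, and put $\bs u:=\xh-\x\in\mathcal T$. Let $\Xi$ be the largest norm of the projection of $\bs\eta$ onto $A\mathcal U$, over the $M$ subspaces $\mathcal U$. Comparing the residuals of $\xh$ and $\x$ gives
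\[
\|A\bs u\|_2^2\le2\operatorname{Re}\langle A\bs u,\bs\eta+\bs\zeta\rangle\le2\|A\bs u\|_2\,(\Xi+\|\bs\zeta\|_2).
\]
When \eqref{eq:rip} holds, this implies
\begin{equation}\label{eq:ls}
\|\xh-\x\|_2\le3\Xi+3\|\bs\zeta\|_2 .
\end{equation}
Otherwise the error is at most $2$. Since $p_i\ge1/(2n)$, given the indices the real coordinates of $\bs\eta$ are independent Gaussians of variance at most $2\sigma^2/m$. By Gaussian concentration and a union bound, for every $a>0$ we have $\Xi\lesssim\sigma\sqrt{(\ell+\log M+a)/m}$ with probability at least $1-e^{-a}$. Integrating this tail and using \eqref{eq:zeta} proves (a).

(b) Run the scheme of (a). Call its output $\x'$ and its drift term $\bs\zeta'$. Let $\mathcal U$ be the subspace assigned to the piece containing $\x'$, and write $\bs\beta:=\bs\alpha^{\mathcal U}$. Take $m$ further measurements with the density
\[
p_i=\frac{\beta_i}{2\|\bs\beta\|_1}+\frac{\beta_i^2}{2\|\bs\beta\|_2^2}.
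\]
From now on $A$, $\bs\eta$ and $\bs\zeta$ refer to this second batch. Let $\x''$ be its least squares fit over $\mathcal U$. Output the projection of $\x''$ onto the convex set $B_2\cap(\x'+\theta B_2)$. The error is always at most $2$.

Since $\|\bs\beta\|_2\le\|\bs\alpha\|_2$, with probability at least $1-3\delta$ the first batch satisfies \eqref{eq:ls} with $3\Xi\le\theta/2$, and the second satisfies \eqref{eq:rip} on $\mathcal U$. We work on this event.

If $\|\x'-\x\|_2\ge\theta$, then \eqref{eq:ls} gives $\|\x'-\x\|_2\le6\|\bs\zeta'\|_2$. The final error is then at most $\|\x'-\x\|_2+\theta\le12\|\bs\zeta'\|_2$.

Otherwise $\x'$ and $\x$ lie in the same piece, and the projection does not increase the error. With $\bs u:=\x''-\x\in\mathcal U$, the normal equations give $\|A\bs u\|_2^2=\operatorname{Re}\langle A\bs u,\bs\eta+\bs\zeta\rangle$. Writing $\Pi_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$, we obtain
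\[
\|\bs u\|_2\le\tfrac94\,\|\Pi_{\mathcal U}\operatorname{Re}(A^*\bs\eta)\|_2+\tfrac32\|\bs\zeta\|_2 .
\]
Conditionally on the first batch, the vector $\Pi_{\mathcal U}\operatorname{Re}(A^*\bs\eta)$ is a sum of $m$ independent centered terms. The $t$-th term has norm at most $\sigma|g_t|\beta_{\omega_t}/(\sqrt n\,mp_{\omega_t})$. The conditional mean squared norm of the sum is therefore at most
\[
\frac{2\sigma^2}{nm}\sum_{i:\beta_i>0}\frac{\beta_i^2}{p_i}\le\frac{4\sigma^2\|\bs\beta\|_1^2}{nm}.
\]
Combining the two cases, and applying \eqref{eq:zeta} to each batch, proves (b).
\end{proof}

\end{document}
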